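# Supermodular games with payoffs defined only on the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study supermodular games with finitely many players whose feasible profiles form a subcomplete sublattice. Payoffs are defined only at feasible profiles and are order upper semicontinuous in the player's own strategy. Contrary to a recent theorem, the Nash equilibria need not form a complete lattice: every poset occurs, including the empty one. We prove that an equilibrium nevertheless exists if at most one strategy lattice contains an order copy of $2^{\mathbb N}$, and in particular in finite dimension. For two players, we characterize the feasible sets on which every such game has an equilibrium.

## 1. Introduction

In many games, the choices of one player restrict those of the others. Following Rosen [Ros65], one describes the restrictions by a set $S\subset\prod_iS_i$ of feasible profiles. When $S$ is a sublattice and strategies are complements, Topkis [Top79] obtains a least and a greatest Nash equilibrium from Tarski's fixed point theorem [Tar55]. Zhou's theorem for correspondences [Zho94] leads to a stronger conclusion.

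**Fact 1.1** ([Top98, Theorem 4.2.1]). *Let $S$ be a nonempty compact sublattice of $\prod_{i=1}^n\mathbb R^{m_i}$, with projections $S_i$ and $S_{-i}$. Suppose that each payoff $f_i$ is supermodular in $x_i$ and has increasing differences on the whole of $S_i\times S_{-i}$, and is upper semicontinuous in $x_i$ on each section of $S$. Then the Nash equilibria form a nonempty complete lattice.*

Fact 1.1 makes assumptions on payoffs at profiles that cannot be played. Yu [Yu24b, Definition 5.1] adopts a more economical definition, in which $f_i$ is given only on $S$ and the inequalities are required only among feasible profiles. For this definition, [Yu24a, Theorem 4.2] and [Yu24b, Theorems 1.4 and 5.5] assert the conclusion of Fact 1.1 on general lattices.

However, these assertions fail already for a game with four feasible profiles (Example 2.4). Their proofs use Topkis's monotonicity theorem [Top98, Theorem 2.8.1], which needs the inequalities outside $S$ as well. Without them, best replies need not be ascending. Fact 1.1 and the two fixed point theorems of [Yu24b] are not affected.

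This raises a question. *Which feasible sets guarantee an equilibrium when complementarity is assumed only at feasible profiles?*

### Main results

Throughout, the player set is finite, $S$ is a subcomplete sublattice of $\prod_iS_i$, and each payoff is order upper semicontinuous in the player's own strategy. These conditions are built into Definitions 2.1 and 2.2. *Supermodular* refers to Yu's definition. A game is *locally supermodular* if increasing differences are required only when one opponent moves at a time. Supermodular games are locally supermodular, and for two players the notions coincide.

The *components* of $S$ are the classes of profiles linked by finitely many feasible unilateral moves. A component is *bounded* if it has a least and a greatest element. Theorem 1.2 shows that these are exactly the components that contain an equilibrium of every locally supermodular game.

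**Theorem 1.2.** *Let $S$ be a feasible lattice.*

1. *In a locally supermodular game on $S$, the Nash equilibria in any given bounded component form a nonempty complete lattice.*
2. *If $T\subset S$ meets every bounded component exactly once and every other component at most once, then $T$ is the set of Nash equilibria of a locally supermodular game on $S$.*

*Hence every locally supermodular game on $S$ has a Nash equilibrium if and only if $S$ has a bounded component. For two players, the same equivalence holds for supermodular games.*

In particular, the conclusion asserted in [Yu24b] is true when $S$ has only one component. For supermodular games with three players, a bounded component is sufficient but not necessary (Example 5.1).

There may be infinitely many components, and those of $\min S$ and $\max S$ may both be unbounded. Our second result shows that in finite dimension an equilibrium exists regardless. A poset *contains* $2^{\mathbb N}$ if it has a subset order isomorphic to $(2^{\mathbb N},\subset)$.

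**Theorem 1.3.** *Let $S$ be a feasible lattice such that at most one $S_i$ contains $2^{\mathbb N}$. Then $S$ has a bounded component, so every locally supermodular game on $S$ has a Nash equilibrium. This applies whenever all the $S_i$, with at most one exception, are sublattices of Euclidean spaces.*

Thus the existence part of Fact 1.1 needs no assumption on payoffs outside $S$, and one player may have an arbitrary complete lattice of strategies. Two such players cannot be allowed (Example 2.6). By contrast, nothing remains of the order structure.

**Theorem 1.4.** *Every poset, including the empty one, is isomorphic to the set of Nash equilibria of a two-player supermodular game. If the poset is finite and nonempty, the strategy lattices can be taken finite.*

The proof of Theorem 1.2 (1) uses Zhou's restriction to upper intervals, in the form of [Yu24b, Section 4], together with the round-robin replies of [Top79]. The new step is that best replies are ascending within each component. The role of $2^{\mathbb N}$ in Theorem 1.3 was suggested by Duffus, Laflamme, Pouzet and Woodrow [DLPW11]. They show that a complete lattice omits $2^{\mathbb N}$ exactly when its nonempty order-convex sublattices form a complete lattice.

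## 2. Preliminaries

Let $N=\{1,\dots,n\}$ be the set of players. Products carry the product order.

**Definition 2.1.** Let $S_1,\dots,S_n$ be lattices.

1. A *feasible lattice* is a nonempty subset $S\subset\prod_iS_i$ that projects onto each $S_i$ and is *subcomplete*: every nonempty subset of $S$ has a supremum and an infimum in the product, and both lie in $S$.
2. Two elements of $S$ are *adjacent* if they differ in the strategy of at most one player. Write $x\sim y$ if there is a finite sequence in $S$ from $x$ to $y$ with consecutive terms adjacent. The classes of $\sim$ are the *components* of $S$.

For $x\in S$, put $S_i(x_{-i})=\{y\in S_i:(y,x_{-i})\in S\}$. Each $S_i$ is complete, and $S_i(x_{-i})$ is a subcomplete sublattice of it [Yu24b, Lemma 5.2].

A real function $g$ on a complete lattice is *supermodular* if $g(x)+g(y)\le g(x\vee y)+g(x\wedge y)$ for all $x,y$. It is *order upper semicontinuous* if, for every nonempty chain $C$,
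$$\limsup_{x\in C,\ x\uparrow\sup C}g(x)\le g(\sup C),\qquad \limsup_{x\in C,\ x\downarrow\inf C}g(x)\le g(\inf C).$$

**Definition 2.2.** A *supermodular game* on a feasible lattice $S$ consists of functions $f_i:S\to\mathbb R$, $i\in N$, with the following properties.

1. For every $x\in S$, the function $f_i(\cdot,x_{-i})$ is supermodular and order upper semicontinuous on $S_i(x_{-i})$.
2. If $y\le y'$ in $S_i$, $z\le z'$ in $\prod_{j\ne i}S_j$ and $\{y,y'\}\times\{z,z'\}\subset S$, then
$$f_i(y',z)-f_i(y,z)\le f_i(y',z')-f_i(y,z').$$

The game is *locally supermodular* if (1) holds, and (2) holds whenever $z$ and $z'$ differ in the strategy of at most one player.

Let $R_i(x)$ be the set of maximizers of $f_i(\cdot,x_{-i})$ on $S_i(x_{-i})$, and put
$$B_i(x)=\{(y,x_{-i}):y\in R_i(x)\}.$$
The set of *Nash equilibria* is $E=\{x\in S:x\in B_i(x)\text{ for all }i\}$.

**Fact 2.3** ([MR90, Theorems 1 and 2]; see also [Yu24c, Proposition 3.5 and Theorem 5.4]). *The maximizers of a supermodular, order upper semicontinuous function on a nonempty complete lattice form a nonempty subcomplete sublattice.*

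So in a locally supermodular game, $B_i(x)$ is a nonempty subcomplete sublattice of $S$. It lies in the component of $x$.

**Example 2.4.** Let $S_1=\{0,1\}^2$, $S_2=\{0,1\}$ and $S=\{((s,c),c):s,c\in\{0,1\}\}$. Put $f_1=(1-2c)s$ and $f_2=0$. All sections are finite chains. Every rectangle in Definition 2.2 (2) has $y=y'$ or $z=z'$. Hence the game is supermodular. Its equilibria are $((1,0),0)$ and $((0,1),1)$, which are incomparable.

**Example 2.5.** Let $S_1=S_2=[-1,1]$, and let $S$ consist of the pairs $(x,y)$ with $y$ between $x/2$ and $2x$, endpoints included. There are three components, given by $x<0$, $x=0$ and $x>0$. Only the middle one is bounded.

**Example 2.6.** Let $S_1=S_2=H:=\prod_{k\ge1}[0,1]$ and
$$G=\{(x,y)\in H\times H:|x_k-y_k|\le 1/k\text{ for all }k\}.$$
The constraints are preserved by suprema and infima, so $G$ is a feasible lattice. It is also compact and convex. Put $W=\{x\in H:\sup_k k(1-x_k)<\infty\}$ and
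$$g(x)=\begin{cases}-\sum_k2^{-k}x_k&\text{if }x\in W,\\ \phantom{-}\sum_k2^{-k}x_k&\text{if }x\notin W.\end{cases}$$
Let $f_1(x,y)=g(x)$ and $f_2(x,y)=g(y)$. Condition (2) of Definition 2.2 holds with equality. For $(x,y)\in G$, one has $x\in W$ if and only if $y\in W$. So each payoff is linear and continuous on each section, although it is not jointly continuous. Thus the game is supermodular.

Suppose that $(x,y)$ is an equilibrium. If $x,y\notin W$, then
$$x_k=\min(1,y_k+1/k),\qquad y_k=\min(1,x_k+1/k)$$
for all $k$. This forces $x=y=\mathbf 1$, but $\mathbf 1\in W$. If $x,y\in W$, one gets in the same way $x=y=\mathbf 0$, but $\mathbf 0\notin W$. Therefore the game has no equilibrium.

The proofs rely on two lemmas about a feasible lattice $S$.

**Lemma 2.7.**

1. *If $x,y$ are adjacent and $z\in S$, then $x\vee z,\ y\vee z$ are adjacent, and so are $x\wedge z,\ y\wedge z$.*
2. *A bounded component $K$ equals the interval $[\min K,\max K]$ of $S$.*
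3. *If $x\le y$ and $x\sim y$, then there is a finite increasing sequence from $x$ to $y$ with consecutive terms adjacent.*

*Proof.* Part (1) holds because the lattice operations are coordinatewise. If $\min K\le z\le\max K$, then (1) gives $z=z\vee\min K\sim z\vee\max K=\max K$. This proves (2).

For (3), take $x=x^0,\dots,x^k=y$ with consecutive terms adjacent, and put $v^j=x^0\vee\dots\vee x^j$. By (1), $v^j=v^j\vee x^j$ is adjacent to $v^{j+1}=v^j\vee x^{j+1}$. The sequence $(v^j\wedge y)_{0\le j\le k}$ is as required. ∎

Let $\ell_i(x)$ and $u_i(x)$ be the least and the greatest element of $\{y\in S:y_{-i}=x_{-i}\}$. Put $L=\ell_n\circ\dots\circ\ell_1$ and $U=u_n\circ\dots\circ u_1$.

**Lemma 2.8.** *Let $x,y\in S$.*

1. *The map $L$ is increasing and preserves suprema of nonempty sets. Moreover, $L(x)\le x$ and $L(x)\sim x$.*
2. *If $x_{-i}\le y_{-i}$ for some $i$, then $L(x)\le y$.*
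3. *If $x\sim y$, then $L^k(x)\le y\le U^k(x)$ for all large $k$.*

*Proof.* We have
$$\ell_i(x)\le y\iff x_{-i}\le y_{-i}.\tag{1}$$
The forward implication is clear. Conversely, if $x_{-i}\le y_{-i}$, then $(x\wedge y)_{-i}=x_{-i}$, so $\ell_i(x)\le x\wedge y\le y$.

For nonempty $A\subset S$, equivalence (1) shows that $\ell_i(\sup A)\le y$ exactly when $\ell_i(a)\le y$ for all $a\in A$. So $\ell_i$ preserves nonempty suprema, and in particular is increasing. Also $\ell_i(x)$ is below $x$ and adjacent to it. Part (1) follows by composition.

The same properties give $L(x)\le\ell_i(x)$ for every $i$, whence Part (2).

By Part (2), $L(x)\le y$ for adjacent $x,y$. Induction along a sequence from $x$ to $y$ gives the first inequality of Part (3). The second is dual. ∎

## 3. Proof of Theorem 1.2

For nonempty subsets $A,A'$ of a lattice, write $A\sqsubseteq A'$ if $a\wedge a'\in A$ and $a\vee a'\in A'$ for all $a\in A$ and $a'\in A'$. This relation is well known to be transitive. Indeed, let $A\sqsubseteq A'\sqsubseteq A''$, and take $a,a',a''$ in these sets. Then
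$$a\vee a''=\big(a\vee(a'\wedge a'')\big)\vee a''\in A'',$$
and dually $a\wedge a''\in A$.

**Lemma 3.1.** *In a locally supermodular game, if $x\le x'$ and $x\sim x'$, then $B_i(x)\sqsubseteq B_i(x')$ for every $i$.*

*Proof.* By transitivity and Lemma 2.7 (3), we may assume that $x$ and $x'$ are adjacent. Put $z=x_{-i}$, $z'=x'_{-i}$, $A=S_i(z)$ and $A'=S_i(z')$. Since $S$ is a sublattice, $A\sqsubseteq A'$. Either $z=z'$ or $x_i=x'_i$, so $x_i\in A\cap A'$. Hence $\alpha:=\max A$ satisfies $\alpha=\alpha\vee x_i\in A'$.

Take $y\in R_i(x)$ and $y'\in R_i(x')$, and put
$$p=\alpha\wedge y',\qquad q=y\vee p.$$
Because $A,A'$ are sublattices, $A\sqsubseteq A'$ and $\alpha\in A\cap A'$, both $p$ and $q$ lie in $A\cap A'$. Thus $\{p,q\}\times\{z,z'\}\subset S$. From $y\le q\le\alpha$ and $p\le y'$, one gets
$$y\wedge p=y\wedge y',\qquad q\wedge y'=p,\qquad q\vee y'=y\vee y'.$$
Apply supermodularity to $y,p\in A$, then increasing differences, then supermodularity to $q,y'\in A'$:
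$$\begin{aligned}0\le f_i(y,z)-f_i(y\wedge y',z)&\le f_i(q,z)-f_i(p,z)\\&\le f_i(q,z')-f_i(p,z')\\&\le f_i(y\vee y',z')-f_i(y',z')\le0.\end{aligned}$$
All terms vanish, so $y\wedge y'\in R_i(x)$ and $y\vee y'\in R_i(x')$. As $z\le z'$, the lemma follows. ∎

### Proof of Part (1)

Let $K=[a,b]$ be a bounded component. It suffices to show that every subset $D$ of $E\cap K$, including the empty one, has a supremum in $E\cap K$. Put $t=\sup_S(D\cup\{a\})\in K$.

Fix $x\in[t,b]$ and $z\in B_i(x)$. For $e\in D$, one has $e\in B_i(e)$ and $e\le x$, so $z\vee e\in B_i(x)$ by Lemma 3.1. Also $z\vee a=z$. As $B_i(x)$ is subcomplete, $z\vee t\in B_i(x)$. Thus $B_i(x)\cap[t,b]$ is nonempty and subcomplete. Let $m_i(x)$ be its least element.

If $x\le x'$ in $[t,b]$, then $m_i(x)\wedge m_i(x')\in B_i(x)\cap[t,b]$ by Lemma 3.1. Hence $m_i(x)\le m_i(x')$. So $m=m_n\circ\dots\circ m_1$ is an increasing self-map of the complete lattice $[t,b]$. By Tarski's theorem,
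$$e^*=\inf\{x\in[t,b]:m(x)\le x\}$$
is a fixed point of $m$.

Each $m_i$ changes only coordinate $i$. So $m(e^*)=e^*$ gives successively $m_1(e^*)=e^*,\dots,m_n(e^*)=e^*$. Therefore $e^*\in E\cap K$, and $e^*$ is an upper bound of $D$.

Let $e\in E\cap K$ be any upper bound of $D$. Then $e\in B_i(e)\cap[t,b]$, so $m_i(e)\le e$ for all $i$. Hence $m(e)\le e$ and $e^*\le e$. Thus $e^*=\sup_{E\cap K}D$. ∎

### Proof of Part (2)

We define the payoffs separately on each component $K$. Let $c$ be the element of $T\cap K$ if there is one, and any element of $K$ otherwise.

Starting from $c^0=c$, apply $u_1,\dots,u_n$ cyclically to obtain $c^1,c^2,\dots$. Apply $\ell_1,\dots,\ell_n$ cyclically to obtain $c^{-1},c^{-2},\dots$. The sequence $(c^k)_{k\in\mathbb Z}$ is increasing, with consecutive terms adjacent. By Lemma 2.8 (3), every $x\in K$ satisfies $c^{-k}\le x\le c^k$ for large $k$.

For $x\in K$, define $f_i(x)$ as follows, where $\mathbb 1[\cdot]$ denotes an indicator.

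- (a) If $T$ meets $K$, put
$$f_i(x)=\sum_{k\le0}2^{-|k|}\,\mathbb 1[x_i\ge c_i^{k}]+\sum_{k\ge0}2^{-k}\,\mathbb 1[x_i\le c_i^k].$$
- (b) If $T$ misses $K$ and $K$ has no greatest element, put $f_i(x)=\sum_{k\in\mathbb Z}2^{-|k|}\,\mathbb 1[x_i\ge c_i^k]$.
- (c) Otherwise $K$ has no least element. Put $f_i(x)=\sum_{k\in\mathbb Z}2^{-|k|}\,\mathbb 1[x_i\le c_i^k]$.

We check that the game is locally supermodular. The indicators of $\{y:y\ge d\}$ and $\{y:y\le d\}$ are supermodular and order upper semicontinuous on $S_i$. Both properties pass to uniformly convergent sums with positive weights, and to subcomplete sublattices. Every section lies in one component, so Definition 2.2 (1) holds. A rectangle in which only one opponent moves also lies in one component. There $f_i$ depends only on $x_i$, so Definition 2.2 (2) holds with equality for such rectangles.

To find the equilibria, we use the following observation. Suppose that $x\in K$ and
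$$x\ge c^{k-1},\qquad x\not\ge c^k.\tag{2}$$
By Lemma 2.7 (1), $x'=x\vee c^k$ is adjacent to $x=x\vee c^{k-1}$. So $x'$ arises from $x$ by a feasible upward move of a single player $i$. This move raises $\mathbb 1[x_i\ge c_i^k]$ from $0$ to $1$, and lowers none of the indicators $\mathbb 1[x_i\ge c_i^j]$.

In Case (b), no $x\in K$ is above all the $c^k$, since it would then be the greatest element of $K$. So (2) holds for some $k$, and the move is profitable. Hence $K$ contains no equilibrium. Case (c) is dual.

In Case (a), all indicators equal $1$ at $c$, so $c\in E$. If $x\in K$ and $x\not\ge c$, then (2) holds for some $k\le0$. For $j\ge0$ we have $c^k\le c^j$, so the move does not lower $\mathbb 1[x_i\le c_i^j]$ either. Thus $x\notin E$. Dually, $x\not\le c$ implies $x\notin E$. So $E\cap K=\{c\}$.

This proves $E=T$. If $S$ has no bounded component, one may take $T=\emptyset$. Together with Part (1), this gives the equivalence in the theorem. ∎

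**Remark 3.2.** Lemma 3.1 uses only the signs of the displayed differences, and Fact 2.3 holds for quasisupermodular functions [Yu24c, Theorem 5.4]. So Theorems 1.2 (1) and 1.3 remain true if supermodularity and increasing differences are replaced by the quasisupermodularity and single crossing conditions of [MS94], on the same sections and rectangles.

## 4. Proof of Theorem 1.3

The map $L$ fixes $\min S$ and preserves nonempty suprema. So it has a greatest fixed point
$$a=\sup\{x\in S:L(x)=x\}.$$
This is the greatest profile from which no player can move down alone. We show that the component $K$ of $a$ is bounded.

Let $x\in K$. By Lemma 2.8 (3), for large $k$ one has $a=L^k(a)\le x$ and $L^k(x)\le a$. Therefore $a=\min K$, and
$$L^k(x)=a\quad\text{for all large }k.\tag{3}$$

Put $p=\sup_SK$, and assume for a contradiction that $p\notin K$. For every $j\ge0$, we have $L^j(p)\ge a$ and
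$$L^j(p)\not\le L^{j+1}(p).\tag{4}$$
Otherwise $L^j(p)$ would be a fixed point of $L$ above $a$, hence equal to $a$, and then $p\sim a$.

We construct integers $0=j_0<j_1<\cdots$ and elements $z^0,z^1,\dots$ of $K$. Suppose that $j_m$ and the $z^s$ with $s<m$ are given. By (3), choose $r_m\ge0$ with $L^{r_m}(z^s)=a$ for all $s<m$. Put $j_{m+1}=j_m+r_m+2$. Since $L$ preserves suprema,
$$L^{j_m+r_m+1}(p)=\sup_{x\in K}L^{j_m+r_m+1}(x).$$
By (4), some $x\in K$ therefore satisfies $L^{j_m+r_m+1}(x)\not\le L^{j_{m+1}}(p)$. Put $z^m=L^{j_m}(x)$. Then
$$z^m\le L^{j_m}(p),\qquad L^{r_m+1}(z^m)\not\le L^{j_{m+1}}(p).\tag{5}$$

Let $w^m=\sup_{s\ne m}z^s$. We prove that $L(z^m)\not\le w^m$. For $s<m$, one has $L^{r_m}(z^s)=a\le L^{j_{m+1}}(p)$. For $s>m$, one has
$$L^{r_m}(z^s)\le z^s\le L^{j_s}(p)\le L^{j_{m+1}}(p).$$
Taking the supremum gives $L^{r_m}(w^m)\le L^{j_{m+1}}(p)$. So $L(z^m)\le w^m$ would contradict (5).

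By Lemma 2.8 (2), it follows that $z^m_{-i}\not\le w^m_{-i}$ for every $i$. Hence, for each $m$, at least two players $i$ satisfy $z^m_i\not\le w^m_i$. As $N$ is finite, the same two players do so for all $m$ in some infinite set $M$.

For either of these players $i$, define
$$\varphi:2^M\to S_i,\qquad \varphi(I)=\sup\{z_i^m:m\in I\},$$
with $\varphi(\emptyset)=\min S_i$. This map is increasing. If $m\in I\setminus J$, then $z_i^m\le\varphi(I)$ and $\varphi(J)\le w_i^m$, so $\varphi(I)\not\le\varphi(J)$. Thus $\varphi$ is an order embedding, and two strategy lattices contain $2^{\mathbb N}$. This contradicts the hypothesis.

So $p=\max K$ and $K$ is bounded. By Theorem 1.2 (1), $K$ contains an equilibrium of every locally supermodular game on $S$.

It remains to recall why $\mathbb R^d$ does not contain $2^{\mathbb N}$. Suppose that $\psi:2^{\mathbb N}\to\mathbb R^d$ is an order embedding. For each $m$, some coordinate $k$ satisfies $\psi_k(\{m\})>\psi_k(\mathbb N\setminus\{m\})$. Two distinct integers $m,s$ share the same $k$. Then
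$$\psi_k(\{m\})>\psi_k(\mathbb N\setminus\{m\})\ge\psi_k(\{s\})>\psi_k(\mathbb N\setminus\{s\})\ge\psi_k(\{m\}),$$
which is absurd. ∎

## 5. Equilibrium sets of supermodular games

By Example 2.6 and Theorem 1.2 (1), the feasible lattice $G$ has no bounded component. We use it in two constructions.

*Proof of Theorem 1.4.* Let $P$ be a poset, and put $D_p=\{q\in P:q\le p\}$ for $p\in P$. Take $S_1=S_2=H\times2^P$ and
$$S=\{((x,A),(y,A)):(x,y)\in G,\ A\subset P\}.$$
No unilateral move changes $A$. So every component of $S$ is a copy of a component of $G$, and none is bounded. The set
$$T=\{((\mathbf 0,D_p),(\mathbf 0,D_p)):p\in P\}$$
is isomorphic to $P$ and meets each component at most once. By Theorem 1.2 (2), it is the equilibrium set of a locally supermodular game. With two players, this game is supermodular.

If $P$ is finite and nonempty, list its elements as $p_1,\dots,p_m$ so that $p_j\le p_k$ implies $j\le k$. Take $S_2=\{1,\dots,m\}$, $S_1=2^P\times S_2$ and
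$$S=\{((A,k),k):A\subset P,\ k\in S_2\}.$$
The components are indexed by $k$. The set $\{((D_{p_k},k),k):k\in S_2\}$ meets each exactly once and is isomorphic to $P$. Theorem 1.2 (2) applies again. ∎

Example 5.1 shows that the last sentence of Theorem 1.2 does not extend to three players.

**Example 5.1.** Let $I$ be an uncountable set and $I^*=I\sqcup\{*\}$. Player 1 chooses $x\in H^{I^*}$, player 2 chooses $(y,t)\in H^{I^*}\times2^I$, and player 3 chooses $t'\in2^I$. Let $S$ be defined by the following constraints:

- $t=t'$, and $(x^\alpha,y^\alpha)\in G$ for every $\alpha\in I^*$;
- $x^\alpha=y^\alpha=\mathbf 0$ for every $\alpha\in I\setminus t$;
- $x^*=y^*=\mathbf 1$ if $t\ne\emptyset$.

Each constraint is preserved by nonempty suprema and infima. With its projections as strategy lattices, $S$ is a feasible lattice.

We check that no component $K$ is bounded. The set $t$ is constant on $K$. Choose $\alpha\in t$, or $\alpha=*$ if $t=\emptyset$. Every unilateral move in $G$ can be carried out in block $\alpha$, leaving the other blocks unchanged. So the projection to that block is an increasing map from $K$ onto a component of $G$. The latter is not bounded, so neither is $K$.

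Nevertheless, every supermodular game on $S$ has an equilibrium. Assume the contrary. Let $o$ be the strategy of player 1 with $o^*=\mathbf 1$ and all other blocks $\mathbf 0$. For $\alpha\in I$, choose $(o,z_\alpha)\in S$ in which player 3 plays $\{\alpha\}$ and player 2 plays a best reply. Player 3 cannot move, so player 1 has a profitable deviation $v_\alpha$. It satisfies $v_\alpha\ge o$ and differs from $o$ only in block $\alpha$.

Put $z=\sup_\alpha z_\alpha$. Then $(o,z)$ and $(v_\alpha,z)=(v_\alpha,z_\alpha)\vee(o,z)$ are feasible. Definition 2.2 (2) gives
$$\delta_\alpha:=f_1(v_\alpha,z)-f_1(o,z)>0.$$
The meet of $v_\alpha$ with any join of other $v_\beta$ is $o$. By supermodularity and induction, every nonempty finite $J\subset I$ satisfies
$$f_1\Big(\bigvee_{\alpha\in J}v_\alpha,\,z\Big)-f_1(o,z)\ge\sum_{\alpha\in J}\delta_\alpha.$$
As $I$ is uncountable, these sums are unbounded. But $f_1(\cdot,z)$ attains a maximum by Fact 2.3, a contradiction.

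## 6. Conclusion

When complementarity is assumed only at feasible profiles, best replies are ascending within a component but need not be so across components. The equilibrium set can then have any order type. For order upper semicontinuous payoffs on a subcomplete feasible lattice, a bounded component guarantees an equilibrium, and for two players it is also necessary for such a guarantee. A bounded component exists unless at least two strategy lattices contain $2^{\mathbb N}$.
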